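# The Price of Differential Privacy in Feedback Optimization of Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed feedback optimization lets agents steer a plant toward the minimizer of their average cost without handing over their individual costs. Yet every new disturbance makes the plant display a new minimizer. We determine how much steady-state optimality must be given up to keep the costs $(\varepsilon,\delta)$-differentially private for all time, when the disturbance may switch any finite number of times. We consider a stable linear plant with $N$ agents, $m$ bounded inputs, and bounded disturbances whose steady-state gain has rank $r\ge1$. The costs are normalized, smooth, and jointly convex. Let $\theta=\sqrt{m\log(1/\delta)}/(N\varepsilon)$, and assume $\varepsilon\le1$, $\theta\le1$, $\delta\le(10N)^{-2}$, and $m\ge72\log(1/\delta)$. We prove that the minimax excess cost is $\theta^{4/(r+4)}$, up to absolute constants. For costs that are $\mu$-strongly convex in the input, $\mu\le1/2$, it is the smaller of this quantity and $\theta^2/\mu^{3/2}$ (if $r=1$) or $(\theta/\mu)^{4/r}$ (if $r\ge2$), with a logarithmic gap only at $r=2$. The lower bounds hold for all causal controllers, including centralized ones. The upper bounds are attained by a distributed controller on any connected graph whose neighbors share secret random numbers. In particular, the excess cost can vanish if and only if $r=o(\log(1/\theta))$.

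## I. Introduction

Feedback optimization regulates a dynamical system to the solution of an optimization problem that depends on an unknown disturbance [1], [2]. Its advantage over offline planning is that the controller finds the new optimum whenever the disturbance changes. This advantage is a liability when the objective is assembled from confidential costs. Each operating point reveals something about the costs, and a controller that stays in service reveals arbitrarily many operating points. Protecting the messages cannot stop this leak, because it takes place in the plant.

Mehrnoosh and Bianchin [3] proposed a distributed gradient controller for linear multi-agent systems with a common output, and gave the privacy of the costs as one of their two motivations. Other decentralized and distributed designs appear in [4], [5]. These controllers store each cost locally, but they do not bound what an observer can infer. Differential privacy [6] provides such a bound. For static distributed optimization, it has been obtained by adding noise to messages while the stepsize decays [7], and by perturbing the entire cost functions once [8]. The optimal error for one private convex program is known [9], [10]. Many programs can be solved together at a price that grows with the number of possible individual records [11], but here a record is an arbitrary convex function. Dimension-dependent exponents arise in the private release of probability measures [12], where the relevant dimension is that of the data. To our knowledge, the best accuracy of a private controller that must keep rejecting disturbances has not been determined.

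We make three contributions, for the plant model of [3] with a switching disturbance. They concern normalized, jointly convex costs and the parameter range stated in the abstract.

First, we design a distributed controller that is private over the infinite horizon, provided that neighbors share secret random numbers and follow the protocol. It tracks gradients along a tree in the space of disturbances. As a result, the exponent of its error depends only on the rank $r$ of the disturbance gain, and not on the number of inputs, outputs, or states.

Second, we prove that no causal controller does better, even with a trusted center. The bounds match up to absolute constants, simultaneously in $N,m,r,\varepsilon,\delta$ and the strong convexity modulus. The only exception is a logarithmic factor for strongly convex costs at $r=2$. Hence vanishing error requires the number of disturbance channels to be sublogarithmic in $N$.

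Third, we show that the rate for convex costs is unchanged when smoothness is dropped.

Several tools are borrowed. Private gradient differences are used in [13], canceling Gaussian masks in [14], and fingerprinting lower bounds in [10], [15]. Storing data at exponentially many separated points of a convex function is an idea found in [16].

Section II states the problem and Section III describes the controller. Section IV contains the results and proofs, Section V works out an example, and Section VI concludes.

**Notation.** Norms are Euclidean unless marked otherwise, and $\log$ is the natural logarithm. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A set is $t$-separated if distinct points are at distance at least $t$. By comparing volumes, for $0<t\le1$ the unit ball of $\mathbb R^d$ contains a $t$-separated $t$-net with between $t^{-d}$ and $(1+2/t)^d$ points.

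## II. Problem Setting

### A. System to control

We consider $N$ coupled subsystems, written in stacked form as
$$x^{k+1}=Ax^k+Bu^k+Eq^k,\qquad y^k=Cx^k+Du^k.\tag{1}$$
Each agent actuates one block of $u^k\in\mathbb R^m$ and measures the common output $y^k$. The disturbance $q^k$ is not measured. The steady-state gains are
$$G=C(I-A)^{-1}B+D,\qquad H=C(I-A)^{-1}E.$$

**Assumption 1 (Stable plant).** The matrix $A$ is Schur stable and $r:=\operatorname{rank}H\ge1$. □

Inputs lie in the unit ball $\mathcal U$ of $\mathbb R^m$. Let $\mathcal W$ be the unit ball of $\operatorname{range}H$. A disturbance signal is *admissible* if $w^k:=Hq^k\in\mathcal W$ for all $k$ and $q^k$ is eventually constant. We denote the final value of $w^k$ by $w^\infty$. The number of switches is not known to the controller.

### B. Structure of the controller and privacy

Agent $i$ owns a cost $\Phi_i(u,y)$. A *controller* is any randomized rule that selects $u^k\in\mathcal U$ from the costs and the past inputs and outputs. It may be centralized, have unlimited memory, and know the plant. Two cost profiles are *adjacent* if they differ in the cost of one agent. A controller is *private* if
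$$\mathbb P_\Phi\big[(u^k)_{k\ge0}\in\mathcal S\big]\le e^{\varepsilon}\,\mathbb P_{\Phi'}\big[(u^k)_{k\ge0}\in\mathcal S\big]+\delta\tag{2}$$
for all adjacent $\Phi,\Phi'$, all measurable $\mathcal S$, all initial states, and all admissible signals.

Our lower bound applies to this whole class. The controller that we construct is distributed over an undirected control graph $\mathcal G$. It also protects against an observer who reads the messages and is helped by a coalition of agents.

**Assumption 2 (Control graph and coalition).** The graph $\mathcal G$ is connected, and each pair of neighbors shares random numbers known only to them. All agents follow the protocol. The coalition, which may be empty, has at most $N/2$ members, and its removal leaves $\mathcal G$ connected. □

**Remark 1 (Deterministic controllers).** A deterministic controller, such as the one in [3], satisfies (2) with $\delta<1$ only if its inputs do not depend on the costs. □

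### C. Control objectives as a minimax problem

For $w\in\operatorname{range}H$, define
$$f_i(u,w)=\Phi_i(u,Gu+w),\qquad F=\frac1N\sum_{i=1}^Nf_i,\qquad \Delta(u,w)=F(u,w)-\min_{v\in\mathcal U}F(v,w).$$
Thus $\Delta$ is the excess steady-state cost. Fix $\mu\in[0,1/2]$.

**Assumption 3 (Convexity and normalization).** Each $f_i$ is convex on $\mathbb R^m\times\operatorname{range}H$ and $\mu$-strongly convex in $u$. Its gradient is $1$-Lipschitz and has norm at most $1$ on $\mathcal U\times\mathcal W$. □

The case $\mu=0$ is plain convexity. Convex costs $\Phi_i$ with Lipschitz gradients, as in [3], satisfy it after a common rescaling. Conversely, every such $f_i$ arises from the smooth convex cost $\Phi_i(u,y)=f_i(u,\Pi(y-Gu))$, where $\Pi$ is the orthogonal projector onto $\operatorname{range}H$.

The error of a controller $\mathcal K$ and the *price of privacy* are
$$\mathcal E(\mathcal K)=\sup\ \limsup_{k\to\infty}\ \mathbb E\,\Delta(u^k,w^\infty),\qquad \mathcal E^*=\inf_{\mathcal K\text{ private}}\mathcal E(\mathcal K).\tag{3}$$
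The supremum is over costs satisfying Assumption 3, initial states, and admissible signals. Put
$$\lambda=\log\frac1\delta,\qquad\theta=\frac{\sqrt{m\lambda}}{N\varepsilon}.$$

**Assumption 4 (Parameter range).** We have $0<\varepsilon\le1$, $0<\delta\le(10N)^{-2}$, $m\ge72\lambda$, and $\theta\le1$. □

We will use the consequences $\lambda>4$ and $\delta\le N^{-2}\le\theta^2$. The target rate is
$$\Psi=\begin{cases}\min\{\theta^{4/5},\ \theta^2\mu^{-3/2}\},&r=1,\\[2pt] \min\{\theta^{4/(r+4)},\ (\theta/\mu)^{4/r}\},&r\ge2,\end{cases}\tag{4}$$
where the second entries are $+\infty$ if $\mu=0$. Let $\bar\Psi=\Psi$ for $r\ne2$, and let
$$\bar\Psi=\min\{\theta^{2/3},\ (\theta/\mu)^2\log^2(e/\theta)\}\quad\text{for }r=2.$$
In all cases $\theta^2\le\Psi\le\bar\Psi\le1$.

## III. Design of the Private Controller

Solving a private program after every switch would exhaust any privacy budget. Instead, the agents build a finite table of nearly optimal inputs, and feedback selects an entry.

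### A. Private averaging

Suppose that agent $i$ holds a vector $\gamma_i$. In a *query* with noise level $\sigma$, it announces
$$\gamma_i+\xi_i+\sum_{l\text{ neighbor of }i}\omega_{il},\qquad \xi_i\sim\mathcal N(0,N\sigma^2I),\quad \omega_{il}=-\omega_{li}\sim\mathcal N(0,N^3\sigma^2I).\tag{5}$$
The variables $\xi_i$ and the masks of distinct edges are independent, and are drawn afresh for each query. The agents add the announcements along a spanning tree of $\mathcal G$ and distribute the result. The masks cancel, so every agent obtains
$$\operatorname{Avg}_\sigma(\gamma)=\frac1N\sum_i\gamma_i+\zeta,\qquad\zeta\sim\mathcal N(0,\sigma^2I).$$

### B. Gradient tracking over the disturbance set

Set $h=10^4\bar\Psi^{1/2}$. If $h>1$, the controller applies $u^k=0$, which is private and has error at most $1\le h^2$. Otherwise, define
$$\nu=\max\{\mu,h^2\},\qquad J=\lfloor\log_2(\sqrt\nu/h)\rfloor,\qquad h_j=2^{J-j}h\quad(0\le j\le J).$$
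Then $\sqrt\nu/2<h_0\le\sqrt\nu\le1$. Choose $h_j$-nets $\Omega_j\subset\mathcal W$ with $|\Omega_j|\le(3/h_j)^r$, and call their points the *nodes* of level $j$. For $j\ge1$, assign to each $a\in\Omega_j$ a parent $a^-\in\Omega_{j-1}$ with $\|a-a^-\|\le2h_j$. Put
$$R_j=\frac{7h_j}{\sqrt\nu},\quad Z=\sum_{j=0}^JR_j|\Omega_j|^{1/2},\quad T=\Big\lceil\frac{96}{\nu h^2}\Big\rceil,\quad \sigma_j^2=\frac{108\,\theta^2\,TZR_j|\Omega_j|^{1/2}}{m}.\tag{6}$$

Proceeding level by level, the agents compute an input $u_a$ and a gradient estimate $g_a$ for every node. For $a\in\Omega_j$, let
$$\mathcal X_a=\{v\in\mathcal U:\|v-u_{a^-}\|\le5h_j/\sqrt\nu\},\qquad \gamma_i(v)=\nabla_uf_i(v,a)-\nabla_uf_i(u_{a^-},a^-).$$
At level $0$, the vectors $u_{a^-}$, $g_{a^-}$ and the subtracted gradient are taken to be zero, so that $\mathcal X_a=\mathcal U$. Starting from $v_1=u_{a^-}$, the agents iterate, for $s=1,\dots,T$,
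$$v_{s+1}=\operatorname{Proj}_{\mathcal X_a}\Big(v_s-\frac{4}{\nu(s+1)}\,\hat g_s\Big),\qquad \hat g_s=g_{a^-}+\operatorname{Avg}_{\sigma_j}(\gamma(v_s))+(\nu-\mu)v_s.\tag{7}$$
Using $T$ further queries, they store
$$u_a=\frac{2}{T(T+1)}\sum_{s=1}^Ts\,v_s,\qquad g_a=g_{a^-}+\frac1T\sum_{s=1}^T\operatorname{Avg}_{\sigma_j}(\gamma(u_a)).\tag{8}$$
The fine levels have many nodes, but their queries are small differences and are cheap to protect.

### C. Feedback law

The input is held at zero during the finitely many queries. Afterwards, every agent runs the following recursion from $\hat w=0$ and applies its own block of $u^k$:
$$u^k=u_{a(k)},\qquad\hat w^{k+1}=(1-\eta)\hat w^k+\eta\,(y^k-Gu^k).\tag{9}$$
Here $a(k)$ is a node of $\Omega_J$ nearest to $\hat w^k$, with a common rule for ties. The stepsize $\eta\in(0,1]$ satisfies $2\eta\kappa\le h$, where
$$\kappa=\sum_{k\ge0}\|C(I-A)^{-1}A^kB\|.$$
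The only plant data needed are $G$, $\operatorname{range}H$, and an upper bound on $\kappa$.

## IV. Privacy Analysis and Error Bounds

Our main result identifies the price of privacy.

**Theorem IV.1 (Price of privacy).** Under Assumptions 1, 3, and 4,
$$\Psi\ \lesssim\ \mathcal E^*\ \lesssim\ \bar\Psi.$$
In particular, $\mathcal E^*\asymp\Psi$ if $r\ne2$ or $\mu=0$. On every graph satisfying Assumption 2, the upper bound is attained by the controller of Section III, with $O(\theta^{-6})$ queries in total. □

The upper bound follows from Propositions IV.2 and IV.4. The lower bound is proved in Section IV-C.

### A. Privacy over the infinite horizon

We use the following facts from [17]. A mechanism is $\rho$-zCDP if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on adjacent data is at most $\alpha\rho$. The divergence between $\mathcal N(0,\Sigma)$ and $\mathcal N(z,\Sigma)$ equals $\alpha z^{\mathsf T}\Sigma^{-1}z/2$, and post-processing does not increase it. The parameters $\rho$ add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\lambda},\delta)$-differential privacy.

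**Proposition IV.2 (Privacy).** Let Assumptions 1–4 hold. Consider an observer who sees all announcements, all plant signals, and everything known to the coalition, and who may choose the disturbance adaptively. Its view is $(\varepsilon,\delta)$-differentially private with respect to the cost of any agent outside the coalition. □

*Proof.* There are two steps.

*1) One query.* Let $\mathcal H$ be the set of agents outside the coalition. Condition on the random numbers known to the coalition and on the earlier announcements, which determine the query point. Suppose that $\|\gamma_i\|\le R$ for every allowed cost. Changing the cost of $i\in\mathcal H$ then changes $\gamma_i$ by a vector $z$ with $\|z\|\le2R$.

The same change in the announcements can be produced by shifting the noise. Shift each $\xi_l$, $l\in\mathcal H$, by $z/|\mathcal H|$. The remaining changes sum to zero, so they can be routed through the masks of a spanning tree of $\mathcal H$. Each of these masks shifts by at most $\|z\|$. The query is therefore zCDP with parameter
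$$\frac{\|z\|^2}{2}\Big(\frac1{|\mathcal H|N\sigma^2}+\frac{N}{N^3\sigma^2}\Big)\le\frac{6R^2}{N^2\sigma^2}.\tag{10}$$

*2) Composition.* Every query point at node $a$ belongs to $\mathcal X_a$. At level $j\ge1$, smoothness gives $\|\gamma_i(v)\|\le5h_j/\sqrt\nu+2h_j\le R_j$. At level $0$, we have $\|\gamma_i(v)\|\le1\le R_0$. By (6) and (10), the total parameter is at most
$$\rho=\sum_j2T|\Omega_j|\,\frac{6R_j^2}{N^2\sigma_j^2}=\frac{m}{9N^2\theta^2}=\frac{\varepsilon^2}{9\lambda},$$
and $\rho+2\sqrt{\rho\lambda}\le\varepsilon$. The law (9) never accesses the costs, so the rest of the view is post-processing. ∎

### B. Control error bounds

Assume $h\le1$. Let $F_\nu=F+\frac{\nu-\mu}2\|u\|^2$, and let $\Delta_\nu$ be its excess cost over $\mathcal U$. The function $F_\nu$ is convex, has a $2$-Lipschitz gradient, and is $\nu$-strongly convex in $u$. Since $\nu-\mu\le h^2$, we have $\Delta\le\Delta_\nu+h^2/2$.

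The next lemma shows that a good input remains good for nearby disturbances, however poorly the problem is conditioned.

**Lemma IV.3 (Reuse of inputs).** For $u\in\mathcal U$ and $w,w'\in\mathcal W$,
$$\sqrt{\Delta_\nu(u,w')}\le\sqrt{\Delta_\nu(u,w)}+\|w-w'\|.$$

*Proof.* Let $u^*$ minimize $F_\nu(\cdot,w)$ over $\mathcal U$, and put $z^*=(u^*,w)$. Define
$$V(z)=F_\nu(z)-F_\nu(z^*)-\langle\nabla F_\nu(z^*),z-z^*\rangle,\qquad L(v)=\langle\nabla_uF_\nu(z^*),v-u^*\rangle.$$
Then $V\ge0$ everywhere, $L\ge0$ on $\mathcal U$, and $\Delta_\nu(u,w)=V(u,w)+L(u)$. Since $V$ is nonnegative with a $2$-Lipschitz gradient, $\|\nabla V\|\le2\sqrt V$. The descent inequality gives $V(u,w')\le(\sqrt{V(u,w)}+\|w-w'\|)^2$. For every $v\in\mathcal U$,
$$F_\nu(u,w')-F_\nu(v,w')=V(u,w')+L(u)-V(v,w')-L(v)\le V(u,w')+L(u).$$
The right side is at most $(\sqrt{\Delta_\nu(u,w)}+\|w-w'\|)^2$. ∎

**Proposition IV.4 (Control error).** Let Assumptions 1–4 hold and $h\le1$. With probability at least $1-\delta$, the table has the following property: for every signal with $w^k\in\mathcal W$, and at every time at which (9) runs,
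$$\Delta(u^k,w^k)\le9h^2+8\|\hat w^k-w^k\|^2.\tag{11}$$
The error (3) of the controller is at most $17h^2+2\delta\lesssim\bar\Psi$, and it uses $O(\theta^{-6})$ queries. □

*Proof.* There are four steps.

*1) Size of the noise.* We first show that
$$1300\,\theta\sum_{j=0}^Jh_j(3/h_j)^{r/2}\le\nu h.\tag{12}$$

For $r=1$, the sum is at most $6\sqrt{h_0}\le6\nu^{1/4}$, so it suffices that $7800\,\theta\le\nu^{3/4}h$. If $h=10^4\theta^{2/5}$, use $\nu\ge h^2$. If $h=10^4\theta\mu^{-3/4}$, use $\nu\ge\mu$.

For $r=2$, the sum is $3(J+1)$. If $h=10^4\theta^{1/3}$, use $\nu\ge4^Jh^2\ge(J+1)h^2$. Otherwise $\nu h\ge10^4\theta\log(e/\theta)$, while $h\ge\theta$ gives $J+1\le2\log(e/\theta)$.

For $r\ge3$, the sum is at most $4h(3/h)^{r/2}$. The quantity $\theta\Psi^{-r/4}$ equals either $\Psi$ or $\mu$, so it is at most $\nu$. Hence $5200\,\theta(3/h)^{r/2}\le5200(3\cdot10^{-4})^{3/2}\nu\le\nu$. This proves (12).

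It follows from (6) and (12) that
$$\Gamma^2:=\frac mT\sum_j\sigma_j^2=108\,\theta^2Z^2\le\frac{\nu h^2}{276}.\tag{13}$$
Since $h_j\ge h$, (12) also gives $\sum_j|\Omega_j|^{1/2}\le1/\theta$. There are thus at most $\theta^{-2}\le N^2$ nodes. As $T\le97\theta^{-4}$, the number of queries is $O(\theta^{-6})$.

*2) Accuracy at one node.* We adapt the weighted averaging argument of [18]; see [19] for a high-probability version. Fix $a\in\Omega_j$. Let $\phi=F_\nu(\cdot,a)$, let $v^\circ$ minimize $\phi$ over $\mathcal X_a$, and put $d_s=\|v_s-v^\circ\|$.

The differences in (8) telescope along the ancestors of $a$. Therefore
$$\hat g_s=\nabla\phi(v_s)+\bar\zeta+\zeta_s,$$
where $\bar\zeta\sim\mathcal N(0,T^{-1}\sum_{l<j}\sigma_l^2I)$ and each $\zeta_s\sim\mathcal N(0,\sigma_j^2I)$ is independent of the past. Use strong convexity, nonexpansiveness of the projection, and $\|\bar\zeta\|d_s\le2\|\bar\zeta\|^2/\nu+\nu d_s^2/8$ to obtain
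$$\phi(v_s)-\phi(v^\circ)\le\frac\nu8\big[(s-1)d_s^2-(s+1)d_{s+1}^2\big]+\frac{2\|\hat g_s\|^2}{\nu(s+1)}+\frac{2\|\bar\zeta\|^2}\nu+\langle\zeta_s,v^\circ-v_s\rangle-\frac\nu8d_s^2.$$
Multiply by $s$ and sum. The bracketed terms telescope to a nonpositive number, and convexity yields
$$\phi(u_a)-\phi(v^\circ)\le\frac{2\|\bar\zeta\|^2}\nu+\frac{2}{T(T+1)}\Big(\frac2\nu\sum_s\|\hat g_s\|^2+M\Big),\tag{14}$$
where $M=\sum_ss\,(\langle\zeta_s,v^\circ-v_s\rangle-\nu d_s^2/8)$.

Successive conditioning gives $\mathbb E\exp(\nu M/(4T\sigma_j^2))\le1$. Also, a chi-square variable with $d$ degrees of freedom exceeds $5d$ with probability at most $e^{-d}$ [20]. Hence, outside an event of probability at most $3e^{-m}$,
$$M\le4T^2\Gamma^2/\nu,\qquad\|\bar\zeta\|^2\le5\Gamma^2,\qquad\sum_s\|\zeta_s\|^2\le5T^2\Gamma^2.$$
Since $\|\nabla\phi\|\le2$ on $\mathcal U$, we then have $\sum_s\|\hat g_s\|^2\le12T+30T^2\Gamma^2$. By (13), (14), and the choice of $T$,
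$$\phi(u_a)-\phi(v^\circ)\le\frac{138\,\Gamma^2+48/T}{\nu}\le h^2.\tag{15}$$

*3) Induction along the tree.* As $3N^2e^{-m}\le\delta$, inequality (15) holds at all nodes with probability at least $1-\delta$. On this event, we claim that $\Delta_\nu(u_a,a)\le h^2$ for every node.

At level $0$ this is (15). Suppose that it holds for the parent of $a\in\Omega_j$. Lemma IV.3 gives $\Delta_\nu(u_{a^-},a)\le(h+2h_j)^2\le9h_j^2$. By strong convexity, the minimizer of $F_\nu(\cdot,a)$ over $\mathcal U$ lies within $3\sqrt2\,h_j/\sqrt\nu$ of $u_{a^-}$. It therefore belongs to $\mathcal X_a$, and (15) proves the claim for $a$.

Now $\|a(k)-w^k\|\le h+2\|\hat w^k-w^k\|$. Lemma IV.3 gives $\Delta_\nu(u^k,w^k)\le(2h+2\|\hat w^k-w^k\|)^2$, which implies (11).

*4) The closed loop.* Consider times after $q^k$ has reached its final value $q$. Put
$$\tilde x^k=x^k-(I-A)^{-1}Eq,\qquad b^k=C(I-A)^{-1}\tilde x^k.$$
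Since $\tilde x^{k+1}=A\tilde x^k+Bu^k$ and $\|u^k\|\le1$, we have $\limsup_k\|b^k\|\le\kappa$. Moreover, (1) gives $y^k-Gu^k=w^\infty+b^k-b^{k+1}$. Thus $\tilde w^k=\hat w^k+\eta b^k-w^\infty$ satisfies
$$\tilde w^{k+1}=(1-\eta)\tilde w^k+\eta^2b^k.$$
Consequently, for every input sequence in $\mathcal U$,
$$\limsup_{k\to\infty}\|\hat w^k-w^\infty\|\le2\eta\kappa.\tag{16}$$
On the event of Step 3, we obtain $\limsup_k\Delta(u^k,w^\infty)\le17h^2$. Since $\Delta\le2$ always, the reverse Fatou lemma finishes the proof. ∎

### C. A lower bound for all controllers

We build costs for which accurate regulation makes the plant display the data of a small group of agents. Two lemmas are needed. The first prescribes gradients at separated points.

**Lemma IV.5 (Prescribed gradients).** There is an absolute constant $b\in(0,1/8]$ with the following property. Let $z_1,\dots,z_S$ be $t$-separated points of a Euclidean space, and let $\|g_s\|\le bt$. Then there is a smooth function $\varphi$ with $\|\nabla^2\varphi\|\le1/2$ and $\|\nabla\varphi\|\le t$ everywhere, such that $\nabla\varphi(z)=g_s$ whenever $\|z-z_s\|\le t/4$.

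*Proof.* Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. Take
$$\varphi(z)=\sum_s\langle g_s,z-z_s\rangle\,\chi(\|z-z_s\|^2/t^2).$$
The summands are supported on balls of radius $t/2$ with disjoint interiors. Differentiating twice gives $\|\nabla^2\varphi\|\le b\,(3\|\chi'\|_\infty+\|\chi''\|_\infty/2)$, which is at most $1/2$ for small $b$. The gradient bound follows because $\nabla\varphi$ vanishes on the boundary of each ball. ∎

The second lemma is a form of the bound of Steinke and Ullman [10]. We include a proof, based on the fingerprinting lemma of [21], to fix the constants.

**Lemma IV.6 (Fingerprinting).** Let Assumption 4 hold and $d\ge72\lambda$. Put $\ell=\lfloor\sqrt{d/(72\lambda)}\rfloor$ and $n=\lfloor\lambda/(4\varepsilon)\rfloor$, and suppose $\ell n\le N$. For $X\in\{\pm1\}^{\ell\times d}$, let $\bar X$ be the average of its rows. No randomized map $\mathcal M$ with values in $[-1,1]^d$ has both of the following properties:

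(i) $\mathbb E\|\mathcal M(X)-\bar X\|_1\le d/6$ for all $X$;

(ii) $\mathbb P[\mathcal M(X)\in\mathcal S]\le e^{n\varepsilon}(\mathbb P[\mathcal M(X')\in\mathcal S]+n\delta)$ for all measurable $\mathcal S$, whenever $X$ and $X'$ differ in one row.

*Proof.* Suppose that $\mathcal M$ has both. Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw the entries $X_{lc}$ independently with means $p_c$. For a column $c$, let $g(t)=\mathbb E[\mathcal M_c(X)\mid p_c=t]$. Differentiating the probabilities $\prod_l(1+tX_{lc})/2$ and then integrating by parts gives
$$\mathbb E\Big[\mathcal M_c\sum_l(X_{lc}-p_c)\Big]=\frac12\int_{-1}^1(1-t^2)g'(t)\,dt=2\,\mathbb E[p_c\mathcal M_c]\ge\frac23-2\,\mathbb E|\mathcal M_c-\bar X_c|.$$
Sum over $c$ and use (i). For some row $l$, the variable $Y=\langle\mathcal M(X),X_l-p\rangle$ has mean at least $d/(3\ell)$. Since $Y\le2d$,
$$\mathbb P[Y\ge d/(6\ell)]\ge1/(12\ell).$$

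Form $X'$ by replacing row $l$ with ones. Given $p$, the vector $\mathcal M(X')$ is independent of $X_l$. Hoeffding's inequality yields
$$\mathbb P\big[\langle\mathcal M(X'),X_l-p\rangle\ge d/(6\ell)\big]\le e^{-d/(72\ell^2)}\le\delta.$$
Apply (ii) conditionally on $(p,X)$ and average. Since $e^{n\varepsilon}\le\delta^{-1/4}$ and $n\ge1$, we get $1\le24\ell n\delta^{3/4}\le24N(10N)^{-3/2}<1$, a contradiction. ∎

**Proposition IV.7 (Price of $S$ disturbance values).** Let Assumptions 1, 3, and 4 hold. Let $h\in(0,1]$ be arbitrary and put $\nu=\max\{\mu,h^2\}$. If $S$ is an integer with $1\le S\le h^{-r}$ and $\theta\sqrt S\le\nu$, then every private controller satisfies
$$\mathcal E(\mathcal K)\gtrsim\frac{h^2\theta^2S}{\nu^2}.\tag{17}$$
This remains true if (2) and (3) are restricted to signals with fewer than $S$ switches. □

*Proof.* There are three steps.

*1) Construction of the costs.* Put $d=mS$ and take $\ell,n$ from Lemma IV.6. The fraction $\beta=\ell n/N$ satisfies
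$$\theta\sqrt S/136\le\beta\le\theta\sqrt S\le\nu\le1.\tag{18}$$
Select $\ell$ disjoint groups of $n$ agents. Group $l$ holds row $l$ of $X\in\{\pm1\}^{\ell\times d}$, divided into blocks $X_l^{(1)},\dots,X_l^{(S)}\in\{\pm1\}^m$.

Choose $h$-separated points $w_1,\dots,w_S\in\mathcal W$. Since $S\le\theta^{-2}\le N^2\le2^m$, we can also choose $\frac12$-separated points $a_1,\dots,a_S\in\mathcal U$. Define
$$\Lambda=16\mu+\nu+\beta\in[\nu,18\nu],\qquad z_s=\frac{bh\sqrt\nu}{\Lambda}\,a_s,\qquad t=\frac{bh\sqrt\nu}{2\Lambda}.$$
The points $z_s$ are $t$-separated, and $t\le bh/(2\sqrt\nu)\le1$. Lemma IV.5 provides:

- a function $\varphi$ on $\mathbb R^m\times\operatorname{range}H$ with gradient $(-bha_s,0)$ within distance $h/4$ of $(0,w_s)$;
- for each $l$, a function $\psi_l$ on $\mathbb R^m$, depending only on row $l$, with gradient $-btX_l^{(s)}/\sqrt m$ within distance $t/4$ of $z_s$.

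Agents outside the groups receive the cost
$$f(u,w)=\frac\mu2\|u\|^2+\frac1{16}\Big[\frac\nu2\|u\|^2+\frac12\|w\|^2+\varphi(\sqrt\nu\,u,w)\Big].$$
Agents of group $l$ receive $f(u,w)+\frac1{16}\big[\frac12\|u\|^2+\psi_l(u)\big]$.

The Hessian of each bracket lies between $\frac\nu2I$ and $\frac32I$ in its own variables. All these costs are therefore convex and $\mu$-strongly convex in $u$, with Hessian norm at most $\frac12+\frac3{16}$. Their gradients on $\mathcal U\times\mathcal W$ have norm at most $\frac12+\frac{\sqrt2+1}{16}+\frac2{16}<1$. Thus Assumption 3 holds. Moreover, $F$ is $\nu/32$-strongly convex in $u$.

*2) The optimal inputs encode the data.* Put $\tau=\beta bt/\Lambda$ and
$$u_s^*=z_s+\tau\bar X^{(s)}/\sqrt m.$$
Then $\|u_s^*-z_s\|\le bt\le t/4$ and $\sqrt\nu\,\|u_s^*\|\le2bh\le h/4$. In particular, $u_s^*\in\mathcal U$. The prescribed gradients apply, and
$$16\,\nabla_uF(u_s^*,w_s)=\Lambda u_s^*-bh\sqrt\nu\,a_s-\beta bt\,\bar X^{(s)}/\sqrt m=0.$$
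It follows that
$$\Delta(u,w_s)\ge\frac\nu{64}\|u-u_s^*\|^2\qquad\text{for all }u\in\mathcal U.\tag{19}$$

*3) One disturbance signal reads the data.* Suppose that $\mathcal E(\mathcal K)<e_0:=\nu\tau^2/2304$. Take $x^0=0$ and hold the disturbance at a value with $Hq=w_1$. There are finitely many matrices $X$, so there is a deterministic time $k_1$ at which $\mathbb E\Delta(u^{k_1},w_1)\le e_0$ for all of them. After $k_1$, hold the disturbance at a value with $Hq=w_2$. This signal is again admissible, so we can choose $k_2>k_1$ in the same way.

Continue up to $w_S$. By causality, later switches do not alter earlier inputs. We obtain one admissible signal, independent of $X$, with $\mathbb E\Delta(u^{k_s},w_s)\le e_0$ for all $s$ and $X$.

Let block $s$ of $\mathcal M(X)$ be $\sqrt m\,(u^{k_s}-z_s)/\tau$, with its entries clipped to $[-1,1]$. By (19),
$$\mathbb E\|\mathcal M(X)-\bar X\|^2\le\frac{64\,d\,e_0}{\nu\tau^2}=\frac d{36}.$$
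The Cauchy–Schwarz inequality gives property (i) of Lemma IV.6. Changing one row changes $n$ costs, so applying (2) $n$ times gives property (ii). This is impossible, and hence $\mathcal E(\mathcal K)\ge e_0$. Finally, $\tau\ge\beta b^2h/(648\nu^{3/2})$, and (18) yields (17). ∎

The common function $\varphi$ turns disturbances at distance $h$ into inputs at distance of order $h/\sqrt\nu$. This magnification lets a fraction of the agents no larger than $\nu$ influence all $S$ optimal inputs independently.

*Proof of the lower bound in Theorem IV.1.* Let $h_*=\theta^{2/(r+4)}$. In each case below, apply Proposition IV.7 with $S=\lfloor h^{-r}\rfloor\ge h^{-r}/2$.

- If $\mu\le h_*^2$, take $h=h_*$. Then $\theta h^{-r/2}=h^2=\nu$, and $\mathcal E^*\gtrsim\theta^{4/(r+4)}$.
- If $\mu>h_*^2$ and $r\ge2$, take $h=(\theta/\mu)^{2/r}<h_*$. Then $\theta h^{-r/2}=\mu=\nu$, and $\mathcal E^*\gtrsim(\theta/\mu)^{4/r}$.
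- If $\mu>h_*^2$ and $r=1$, take $h=\sqrt\mu$. Then $\theta h^{-1/2}\le\mu=\nu$, and $\mathcal E^*\gtrsim\theta^2\mu^{-3/2}$.

Each of these bounds is at least $\Psi$. ∎

**Corollary IV.8 (Number of disturbance channels).** Along any sequence of problems satisfying Assumptions 1, 3, and 4, we have $\mathcal E^*\to0$ if and only if $\log(1/\theta)/r\to\infty$. □

*Proof.* By (4), $\theta^{4/r}\le\Psi\le\bar\Psi\le\theta^{4/(5r)}$. ∎

**Remark 2 (Few switches).** Let $\mu=0$ and $S\le\theta^{-2r/(r+4)}$. Taking $h^2=\theta\sqrt S$ in (17) shows that $S$ disturbance values already force an error of order at least $\theta\sqrt S$, even when $r=1$. Theorem IV.1 shows that the growth stops at the end of this range. □

### D. Nonsmooth costs

Without smoothness, Lemma IV.3 fails. The same rate can be recovered by indexing the table by slopes and interpolating its entries. The first device comes from polyhedral approximation of convex sets [22], and the second is standard in parametric programming [23].

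**Theorem IV.9 (Nonsmooth convex costs).** Let Assumptions 1 and 4 hold. In place of Assumption 3, require only that each $f_i$ be a finite convex function whose subgradients have norm at most $1$ on $\mathcal U\times\mathcal W$. Then $\mathcal E^*\asymp\theta^{4/(r+4)}$. Under Assumption 2, a distributed controller attains this rate with the privacy guarantee of Proposition IV.2. □

*Proof.* The class contains the costs of Assumption 3 with $\mu=0$, which gives the lower bound. For the upper bound, let $h=5\theta^{2/(r+4)}$. If $h>1$, use $u^k=0$. If $h\le1$, then $r\le2\log N\le m$, and we proceed in two steps.

*1) The table.* Choose an $h$-net $\mathcal P\subset2\mathcal W$ with $|\mathcal P|\le(5/h)^r\le N^2$. For $z=(u,w)$ and $p\in\mathcal P$, put
$$\tilde F(z)=F(z)-F(0)+\tfrac12\|w\|^2,\qquad F_p(z)=\tilde F(z)-\langle p,w\rangle.$$
Set $\Gamma^2=216\,\theta^2|\mathcal P|$, $T=\lceil\Gamma^{-2}\rceil$, and $\sigma^2=T\Gamma^2/m$. Note that $\Gamma\lesssim h^2$.

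For each $p$, take $T$ projected subgradient steps for $F_p$ on $\mathcal U\times\mathcal W$, with stepsize $1/(T\Gamma)$. Subgradients of $F$ are obtained by queries with noise level $\sigma$. Let $z_p=(u_p,w_p)$ be the average iterate. Estimate $\tilde F(z_p)$ by a number $\hat F_p$, using the mean of $T$ queries of $f_i(z_p)-f_i(0)$. All queried quantities have norm at most $\sqrt2$. By (10), the total zCDP parameter is at most $24T|\mathcal P|/(N^2\sigma^2)=\varepsilon^2/(9\lambda)$, so privacy follows as before.

Let $z_p^\circ=(u_p^\circ,w_p^\circ)$ minimize $F_p$ on $\mathcal U\times\mathcal W$, a set of diameter at most $3$. Denote the iterates by $z_s$, the noisy subgradients by $\hat g_s$, and their noise by $\zeta_s$. Summing the projection inequality gives
$$F_p(z_p)-F_p(z_p^\circ)\le\frac92\Gamma+\frac1{2T^2\Gamma}\sum_s\|\hat g_s\|^2+\frac1T\sum_s\langle\zeta_s,z_p^\circ-z_s\rangle.$$
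Subgradients of $F_p$ have norm at most $4$. By the chi-square and sub-Gaussian tail bounds, with probability at least $1-4N^2e^{-m}\ge1-\delta$, we have for all $p$
$$\sum_s\|\hat g_s\|^2\le52T^2\Gamma^2,\qquad\frac1T\sum_s\langle\zeta_s,z_p^\circ-z_s\rangle\le3\sqrt2\,\Gamma,\qquad|\hat F_p-\tilde F(z_p)|\le\sqrt2\,\Gamma.$$
On this event, $F_p(z_p)-F_p(z_p^\circ)\le\alpha:=35\Gamma$.

*2) Interpolation.* Given $w\in\mathcal W$, choose convex weights $(c_p)$ that minimize
$$\sum_pc_p\hat F_p+2\Big\|w-\sum_pc_pw_p\Big\|,$$
and set $\pi(w)=\sum_pc_pu_p$. The function $\tilde F$ is convex and $2$-Lipschitz in $w$ on $\mathcal U\times\mathcal W$. Writing the norm as a maximum and applying the minimax theorem, we get
$$\tilde F(\pi(w),w)\le3\Gamma+\max_{p'\in2\mathcal W}\ \min_{p\in\mathcal P}\big[\tilde F(z_p)+\langle p',w-w_p\rangle\big].$$
For a given $p'$, choose $p$ within distance $h$ of it. Since $F_p-\frac12\|w\|^2$ is convex, $F_p(v,w)\ge F_p(z_p^\circ)+\frac12\|w-w_p^\circ\|^2$ on $\mathcal U\times\mathcal W$. In particular, $\|w_p-w_p^\circ\|\le\sqrt{2\alpha}$. For every $v\in\mathcal U$,
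$$\begin{aligned}\tilde F(z_p)+\langle p',w-w_p\rangle-\tilde F(v,w)&=F_p(z_p)-F_p(v,w)+\langle p'-p,w-w_p\rangle\\&\le\alpha-\tfrac12\|w-w_p^\circ\|^2+h\big(\|w-w_p^\circ\|+\sqrt{2\alpha}\big)\\&\le2\alpha+h^2.\end{aligned}$$
Hence $\Delta(\pi(w),w)\le73\Gamma+h^2$ for all $w\in\mathcal W$.

Run (9) with $u^k=\pi(\operatorname{Proj}_{\mathcal W}\hat w^k)$ and $2\eta\kappa\le h^2$. Since $\Delta$ is $2$-Lipschitz in $w$, (16) bounds the error by $73\Gamma+3h^2+2\delta\lesssim\theta^{4/(r+4)}$. ∎

## V. A Worked Example

Suppose that every agent has one scalar input, so that $m=N$, and take $\delta=(10N)^{-2}$. Put
$$N_{\rm e}=\theta^{-2}=\frac{N\varepsilon^2}{2\log(10N)}.$$
Assumption 4 holds when $\varepsilon\le1$, $N\ge1400$, and $N_{\rm e}\ge1$. Theorem IV.1 gives the following orders for $\mathcal E^*$. The first row recalls the rates for a single private program, up to logarithmic factors [9], [10].

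| Problem | Convex, $\mu=0$ | Strongly convex, $\mu=1/2$ |
|---|---|---|
| One static program | $N_{\rm e}^{-1/2}$ | $N_{\rm e}^{-1}$ |
| $r=1$ | $N_{\rm e}^{-2/5}$ | $N_{\rm e}^{-1}$ |
| $r=2$ | $N_{\rm e}^{-1/3}$ | $N_{\rm e}^{-1}$, up to $\log^2(eN_{\rm e})$ |
| $r=4$ | $N_{\rm e}^{-1/4}$ | $N_{\rm e}^{-1/2}$ |
| $r=12$ | $N_{\rm e}^{-1/8}$ | $N_{\rm e}^{-1/6}$ |
| $r\ge\log N$ | $1$ | $1$ |

For well-conditioned costs, one disturbance channel can be rejected forever at the price of one static solution. For general convex costs, a single channel already changes the exponent. If each subsystem has its own disturbance and these are independently visible in the steady-state output, then $r\ge N$. The best private controller is then, in the worst case, within a constant factor of the controller $u^k=0$.

## VI. Conclusions

We characterized the steady-state price of differential privacy in feedback optimization of stable linear plants, for normalized jointly convex costs and the parameter range of Assumption 4. Its exponent is set by the rank of the disturbance gain. A distributed controller with secret randomness between neighbors attains the best centralized rate, apart from a possible squared logarithm for strongly convex costs at $r=2$. The constants are large and were not optimized. Closing the logarithmic gap remains open, as do plants with fewer than $72\log(1/\delta)$ inputs, networks without shared secrets, and uncertainty in $G$.
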